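# Deterministic approximation of the maximal inscribed ellipsoid with exponent 9/4, and the absence of low-degree reductions to the centered problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a polytope with $m$ inequalities and known inner and outer balls, we approximate the maximal inscribed ellipsoid deterministically in $O(m^{9/4+\delta})$ real operations, for any fixed $\delta>0$, times one logarithmic factor in the accuracy and the ratio of the radii. The exponent is that of current matrix multiplication. We also show that no reduction by rational maps of polynomial degree and size turns this problem into a bounded number of centered problems solved to inverse polynomial accuracy.

*Key words:* Maximal inscribed ellipsoid, centered ellipsoid, partial updating, matrix multiplication, computational complexity.

## 1. Introduction

Consider a polytope
$$Q=\{x\in\mathbb R^n\mid c_i^{\mathrm T}x\le 1,\ i=1,\dots,m\}.\tag{1.1}$$
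We describe an ellipsoid $\{a+A^{1/2}z\mid\|z\|\le1\}$ by its center $a$ and matrix $A$. An inscribed ellipsoid is *$\gamma$-maximal* if its volume is at least $\gamma$ times the largest possible. Following Khachiyan and Todd [13], we distinguish two problems.

**Problem I.** Given $Q$ and $\gamma\in(0,1)$, find a $\gamma$-maximal ellipsoid.

**Problem I$_0$.** Do the same within the class of ellipsoids centered at the origin.

Problem I rounds a polytope, and it is solved at every step of the method of inscribed ellipsoids [20]. Suppose that $Q$ contains the unit ball and lies in the concentric ball of a known radius $R$. The algorithm of [13] takes $O(m^{3.5})$ operations times two logarithmic factors. Nemirovski [16] and Anstreicher [3] removed one of these factors. With fast matrix multiplication, the $\sqrt m$ Newton steps of such methods cost $m^{\omega+1/2}$ in total. Faster iterations are known for the centered problem, but their bounds depend polynomially on the accuracy [7] or on condition numbers of the instance [14].

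Two questions of [13] concern the true difficulty of Problem I. Can Karmarkar's partial updating [12] be applied to it? Can it be reduced to Problem I$_0$ by a geometric transformation, as the covering problem can? We treat both.

Let $\omega(a)$ be the exponent of multiplying a real $m\times m^a$ matrix by an $m^a\times m$ matrix, and put
$$\mu=\max\{\omega(1),\ \omega(\tfrac12)+\tfrac14\}.$$
The recent results $\omega(1)\le9/4$ [18] and $\omega(\frac12)=2$ [2, 21] give $\mu=9/4$. An *operation* is an exact arithmetical operation, comparison or square root.

**Theorem 1.** *For every fixed $\delta>0$ there is a deterministic algorithm which, given $Q$, $R$ and $\gamma$, solves Problem I in*
$$O\Big(m^{\mu+\delta}\ln\frac{mR}{1-\gamma}\Big)$$
*operations.*

With classical matrix multiplication the same proof gives the exponent $3+\delta$. Up to $\delta$, this is the total saving asked for in [13].

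The second question has a negative answer for reductions of low degree. Theorem 2 below shows that a reduction by rational maps of polynomial degree and size, using centered ellipsoids of inverse polynomial accuracy, needs $\Omega(\sqrt{n/\ln n})$ successive calls. In a reduction with one call, the degree, the size or the inverse accuracy must be exponential in $n$.

For linear programming, bounds like Theorem 1 were first obtained by Cohen, Lee and Song [8], and deterministically by van den Brand [5]. The obstacle for ellipsoids is that the Newton matrix is a Hadamard square, so a rank-one change of the ellipsoid can change it by rank $n$ (see [11]). We leave most constraint vectors unchanged when the ellipsoid changes, and show that the objective is distorted by only a polylogarithmic factor. Superlinear growth of the objective makes this distortion harmless, as in iterative refinement for $\ell_p$-regression [1]. Low-rank approximation of a changing matrix and corrections on several time scales were used in [9, 10].

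Section 2 proves the lower bound. Section 3 reduces Problem I to a centering problem. Sections 4 and 5 introduce models of that problem and show how to move their base point. Section 6 treats models with a small gap, and Section 7 reduces large gaps to small ones. Section 8 completes the proof of Theorem 1, and Section 9 lists some questions.

## 2. Reductions to the centered problem

A *rational map of degree $d$* is given by real polynomials of degree at most $d$, divided by a common denominator of degree at most $d$.

A *$(k,N,d,\varepsilon)$-scheme* in dimension $n$ takes a polytope (1.1) with $2n-1$ inequalities and works in $k$ rounds. Its data are the input and the answers received so far. A round has three steps.

1. Test the signs of at most $N$ polynomials of degree at most $d$ in the data.
2. Apply a rational map of degree $d$ to the data, obtaining an instance of Problem I$_0$ with at most $N$ inequalities.
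3. Receive the matrix of a solution of this instance with volume ratio at least $e^{-\varepsilon}$.

The tests and maps may depend on all earlier signs. After the last round, Steps 1 and 2 are used once more to produce a point $b$. The scheme is *correct for $\gamma$* if, for every input and all admissible answers, every step is defined and $b$ is the center of a $\gamma$-maximal ellipsoid.

The five reductions in [13, Section 2] use maps of this kind. They make one call, have polynomial degree and size, and lose no accuracy.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n,N,d\ge2$, $k\ge1$ and $0<\varepsilon\le\frac12$. If a $(k,N,d,\varepsilon)$-scheme is correct for some $\gamma\in(0,1)$, then*
$$k^2\ln(Nd)+k\ln(1/\varepsilon)\ge cn.$$

We count oscillations along a curve of inputs, in the spirit of Mulmuley [15]. The first lemma uses the tent-map approximation of a parabola [22]; compare also [4].

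**Lemma 2.1.** *Let $r=n-1$ and $\gamma\in(0,1)$. There are polytopes $Q_t$, $0\le t\le1$, with $2n-1$ vectors $c_i(t)$ quadratic in $t$, such that for $t=j/2^r$, $0\le j\le 2^r$, the last coordinate of the center of every $\gamma$-maximal ellipsoid has sign $(-1)^{j+1}$.*

**Proof.** Let $T(u)=\min\{2u,2-2u\}$ and
$$P=\{(g_0,\dots,g_r)\mid g_r\ge0,\ g_i\le T(g_{i-1}),\ i=1,\dots,r\}\subseteq[0,1]^n.$$
The point $o=(\frac12,\dots,\frac12)$ is interior to $P$. Consider the affine function
$$L_t(g)=g_0-\sum_{i=1}^r4^{-i}g_i-2tg_0+t^2.$$
With $w(u)=u(1-u)$, telescoping gives
$$L_t(g)=(g_0-t)^2+\sum_{i=1}^r4^{1-i}\big(w(g_{i-1})-w(g_i/2)\big)+4^{-r}w(g_r).$$
We have $w(u)=w(T(u)/2)$, and $w(u)-w(v)\ge(u-v)^2$ for $0\le v\le u\le\frac12$. Hence, on $P$,
$$L_t(g)\ge(g_0-t)^2+\sum_i4^{-i}(T(g_{i-1})-g_i)^2.$$
Since $T$ is 2-Lipschitz, it follows that
$$|g_r-T^r(t)|\le n2^r\sqrt{L_t(g)}.\tag{2.1}$$
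For $t=j/2^r$ we have $T^r(t)=j\bmod2$, and $L_t$ vanishes at the point $g_i=T^i(t)$.

Put $\varrho=4n/\gamma$ and $\eta=(16n^24^r\varrho)^{-1}$. Let $Q_t$ be the image of $P$ under the projective map
$$y=\frac{g-o}{L_t(g)+\eta}.$$
Write $L_t(g)+\eta=\lambda_t+l_t^{\mathrm T}(g-o)$. An inequality $a^{\mathrm T}(g-o)\le1$ of $P$ becomes $(\lambda_ta+l_t)^{\mathrm T}y\le1$, which is quadratic in $t$. The affine function
$$u(y)=1-l_t^{\mathrm T}y=\lambda_t/(L_t(g)+\eta)$$
is positive on $Q_t$. For $t=j/2^r$ its maximum is $\lambda_t/\eta$.

A $\gamma$-maximal ellipsoid, dilated by $\varrho$ about its center $b$, covers the polytope ([20]; see [13, (1.2)]). Therefore $\max u\le(1+\varrho)u(b)$, and the preimage $g$ of $b$ has $L_t(g)\le\varrho\eta$. By (2.1), $g_r$ is within $\frac14$ of $j\bmod2$. The last coordinate of $b$ has the sign of $g_r-\frac12$. □

Centered ellipsoids cannot be forced to oscillate in this way. A *run* in a finite set $\mathcal T\subset\mathbb R$ is a set of consecutive points.

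**Lemma 2.2.** *Let an instance of Problem I$_0$ with at most $N$ inequalities be given, for $t\in\mathcal T$, by a rational map of degree $e\ge1$ in $t$. Then $\mathcal T$ splits into $(Ne/\varepsilon)^{O(1)}$ runs, on each of which a rational map of degree $4Ne$ gives an answer with volume ratio at least $e^{-\varepsilon}$.*

**Proof.** Let $C(t)$ be the constraint matrix, $C^+(t)$ its pseudoinverse, and $\Pi(t)=C(t)C^+(t)$. Both $C^+$ and $\Pi$ have degree at most $2Ne$. The map $x\mapsto C(t)x$ identifies centered inscribed ellipsoids with centered ellipsoids in the section of the cube $\{\|y\|_\infty\le1\}$ by the range of $\Pi(t)$.

Put $\tau=\varepsilon/(6N^{3/2})$. The entries of $\Pi(t)$ are bounded by 1, so they have no real poles. Cut the line wherever a nonconstant entry equals a multiple of $\tau/N$. This gives $(Ne/\varepsilon)^{O(1)}$ runs, and $\|\Pi(t)-\Pi(t')\|\le\tau$ within each run.

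For such $t,t'$, the map $(1+\tau\sqrt N)^{-1}\Pi(t)$ sends the section at $t'$ into the section at $t$. It multiplies volumes by at least
$$\Big(\frac{1-\tau}{1+\tau\sqrt N}\Big)^N\ge \exp(-\varepsilon/2).$$
The same holds with $t$ and $t'$ interchanged. Fix $t'$ in the run and let $A'$ be its optimal matrix. Then
$$A(t)=(1+\tau\sqrt N)^{-2}\,C^+(t)C(t')A'C(t')^{\mathrm T}C^+(t)^{\mathrm T}$$
is an admissible answer throughout the run. □

**Proof of Theorem 2.** Apply the scheme to $Q_t$, $t=j/2^r$, choosing the answers by Lemma 2.2. Suppose that on some run all earlier signs are constant and the data have degree $e$ in $t$. The next sign tests split it into $O(Nde)$ runs, on which the next instance has degree at most $de$. So one round multiplies the number of runs by $(Nde/\varepsilon)^{O(1)}$ and the degree by $O(Nd)$.

At the end there are $(Nd)^{O(k^2)}\varepsilon^{-O(k)}$ runs, and $b$ has degree $(Nd)^{O(k)}$ on each. The last coordinate of $b$ alternates in sign, so a run has at most $(Nd)^{O(k)}$ points. There are $2^{n-1}+1$ points in all. □

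## 3. Reduction of Problem I to centering

For a scalar function $\phi$ and a symmetric matrix $X$, write $\phi[X]=\operatorname{tr}\phi(X)$. Put $\ell(t)=t-\ln(1+t)$.

Let $\mathcal L\subseteq\mathbb R^m$ be a subspace and $\nu\ge1$. Let $C$ have $m$ rows and full column rank; it may have no columns. We minimize
$$f(x)=\langle q,x\rangle-\nu\ln\det M(x)-\sum_i\ln x_i,\qquad M(x)=C^{\mathrm T}\operatorname{Diag}(x)C,\tag{3.1}$$
on a translate of $\mathcal L$.

Suppose that $A\succ0$, $u>0$ and $q-\nu\operatorname{diag}(CAC^{\mathrm T})-u\in\mathcal L^\perp$. On the translate, $f$ then differs by a constant from the nonnegative function
$$\Gamma(x)=\nu\,\ell[E]+\sum_i\ell(x_iu_i-1),\qquad E=M(x)^{1/2}AM(x)^{1/2}-I.$$
Call such a triple $(x,A,u)$

- *warm* if $\Gamma(x)=O(m)$ and all $x_iu_i\ge\frac14$;
- *central* if $\nu\|E\|_F^2+\sum_i(x_iu_i-1)^2\le\frac14$.

Multiplying $q,\nu,u$ by a common factor in $[1,\frac32]$ leaves a triple warm.

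**Theorem 3.** *For fixed $\delta>0$, a warm triple can be turned deterministically into a central triple, on the same translate of $\mathcal L$, in $O(m^{\mu+\delta})$ operations.*

We prove this in Sections 4–8. First we deduce Theorem 1, using the algorithm ElliP of [13] with warm starts.

**Proof of Theorem 1.** Add the redundant inequalities $\pm x_j/R\le1$, and again denote the number of inequalities by $m$. Put $s_i(a)=1-c_i^{\mathrm T}a$ and $\mathcal L=\{x\mid\sum x_ic_i=0\}$.

*The first center.* Since $\|c_i\|\le1$, the added inequalities let us write down $x\in\mathcal L$ with $1\le x_i\le1+mR$. Omit the determinant from (3.1). Then $x$ is central for $q_i=u_i=1/x_i$.

Replace each $q_i$ by $\min\{1,2q_i\}$ and increase $u_i$ by the same amount. A central triple becomes warm, because $\langle u,x\rangle=\langle q,x\rangle$ at most doubles. After $O(\ln mR)$ applications of Theorem 3 we have $q=\mathbf1$. This gives $x^c\in\mathcal L$ and a point $b_0$ with
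$$\tfrac12\le x_i^cs_i(b_0)\le\tfrac32.$$
The sum $\sum x_i^cs_i(a)$ does not depend on $a$. Hence $s_i(a)\le3m\,s_i(b_0)$ for all $a\in Q$.

*The outer iteration.* Define
$$v(a,b)=\max\{\ln\det A\mid A\succ0,\ c_i^{\mathrm T}Ac_i\le s_i(a)s_i(b)\text{ for all }i\},$$
and $v^*=\max_av(a,a)$. We have just shown that $v^*-v(b_0,b_0)\le2n\ln3m$. By [13, (4.4)],
$$\tfrac12\big(v(a,a)+v(b,b)\big)\le v(a,b)\le v\big(\tfrac{a+b}2,\tfrac{a+b}2\big).\tag{3.2}$$

For a pair $(b,\nu)$ consider (3.1) on $\mathcal L$, with $q=\nu\mathbf1$ and rows $c_i/\sqrt{s_i(b)}$. A central triple determines a point $a$ by
$$u_i/\nu=s_i(a)-c_i^{\mathrm T}Ac_i/s_i(b).\tag{3.3}$$
Every $\tilde A$ feasible for some $v(\tilde a,b)$ satisfies
$$\ln\det\tilde A\le\operatorname{tr}\tilde AM-n-\ln\det M\le\sum_ix_i-n-\ln\det M\le\ln\det A+2m/\nu.$$

Compute such a triple for $(b_k,\nu_k)$ and set $b_{k+1}=\frac12(a_k+b_k)$. The ellipsoid with matrix $A_k$ and center $b_{k+1}$ is inscribed. By (3.2), its error $e_k=v^*-\ln\det A_k$ satisfies
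$$e_k\le\tfrac12e_{k-1}+2m/\nu_k,\qquad e_{-1}:=2n\ln3m.$$

For the first $O(\ln m)$ iterations take $\nu_k=8m$. In each of them, start at $\nu=1$ from $x=x^c$, $A=\frac14M^{-1}$, $a=b_0$, which is warm, and increase $\nu$ geometrically. This achieves $e_k\le1$. Afterwards take $\nu_{k+1}=\frac32\nu_k$, which maintains $e_k\le8m/\nu_k\le1$. We claim that each of these later iterations needs only one application of Theorem 3.

*The warm start.* Drop the index $k$ and put
$$\rho_i=\frac{s_i(a)}{s_i(b)},\qquad y_i=x_is_i(b),\qquad \zeta=\sum_iy_i(\rho_i-1)^2=(a-b)^{\mathrm T}M(a-b).$$
The ellipsoid with center $b'=\frac12(a+b)$ and matrix $A+\frac14(a-b)(a-b)^{\mathrm T}$ is inscribed; it is the shadow of [13, Section 5]. Since $A^{-1}\succeq\frac23M$, this gives $\ln(1+\zeta/6)\le e_k$. Thus $\nu\zeta=O(m)$.

Keep $x$ and $A$, and define $u'$ by (3.3) with both $a$ and $b$ replaced by $b'$. Then
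$$x_iu_i'=\frac{\nu y_i(\rho_i-1)^2}{2(1+\rho_i)}+\frac{2x_iu_i}{1+\rho_i}\ge x_iu_i\frac{1+\rho_i}{2\rho_i}\ge\frac14,$$
where we used $\nu y_i\rho_i\ge x_iu_i$. Also $\sum x_iu_i'=O(m)$.

Let $M'$ be the new matrix and $X=M^{-1/2}M'M^{-1/2}-I$. The leverage scores $\sigma_i=x_ic_i^{\mathrm T}M^{-1}c_i/s_i(b)$ are at most $2y_i\rho_i$. Jensen's inequality and $\ell(t)\le t^2/(1+t)$ give
$$\ell[X]\le\sum_i\sigma_i\,\ell\Big(\frac2{1+\rho_i}-1\Big)\le\zeta.$$
The matrix term of $\Gamma$ increases by $\nu(\ell[X]+\langle E,X\rangle)$. By the elementary inequalities (4.1) and (4.4) below, this is at most $5\nu\zeta+1$. So the new triple is warm.

It suffices to reach $e_k\le2(1-\gamma)$. This takes $O(\ln^2m+\ln(R/(1-\gamma)))$ applications of Theorem 3. □

## 4. Models with superlinear growth

Fix $\delta\in(0,\frac14]$. It is enough to prove Theorem 3 with exponent $\mu+O(\delta)$, and for $m$ large in terms of $\delta$. For bounded $m$, damped Newton steps suffice.

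From now on $\lesssim$, $\asymp$ and $\tilde O$ hide factors $c(\ln m)^c$, with $c$ depending only on $\delta$. These factors are bounded in advance, so thresholds chosen in terms of them are fixed functions of $m$ and $\delta$. Our recursion has depth $O(1/\delta)$, so they may grow from one level to the next.

Put $\beta=2^{1+\delta}$ and
$$\psi(t)=\sum_{k\ge0}\beta^k\ell(2^{-k}t),\qquad \kappa(t)=\begin{cases}t^2,&|t|\le1,\\2|t|-1,&|t|>1.\end{cases}$$
Comparing derivatives and summing geometric series gives
$$\kappa(t)\le4\ell(t)\ \ (t>-1),\qquad \ell(t)\lesssim\kappa(t)\ \ (1+t\ge m^{-O(1)}),\tag{4.1}$$
$$\psi(t)\asymp\min\{t^2,|t|^{1+\delta}\}\ \ (t\ge-\tfrac12),\qquad \psi(\theta t)\le2\theta^{1+\delta}\psi(t)\ \ (0<\theta\le1).\tag{4.2}$$
The last inequality follows from convexity and $\psi(t/2)\le\psi(t)/\beta$.

Let $\|\cdot\|$ and $\|\cdot\|_1$ denote the operator and trace norms. Convexity and the usual singular value inequalities give
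$$\begin{gathered}\kappa[X+Y]\le2\kappa[X]+2\kappa[Y],\qquad \kappa[TXT^{\mathrm T}]\le\max\{1,\|T\|\}^4\kappa[X],\\ \kappa[X]\le\min\{\|X\|_F^2,2\|X\|_1\},\qquad \sqrt\nu\|X\|_F\le1+\nu\kappa[X]\quad(\nu\ge1).\end{gathered}\tag{4.3}$$
By Fenchel's inequality,
$$|\langle E,X\rangle|\le s\kappa[X]+\|E\|_F^2/s\qquad\text{if }\|E\|\le s.\tag{4.4}$$

A *model* consists of positive vectors $x,z$ with $m^{-O(1)}z\le x\le z$, and $\tilde O(1)$ *terms* $(\nu_j,C_j)$. Each $C_j$ has $m$ rows and at most $m$ columns, and
$$\nu_j\ge1,\qquad C_j^{\mathrm T}\operatorname{Diag}(z)C_j\preceq\tfrac12I.$$
The matrix $C_0$ is required to be diagonal, with $z_i(C_0)_{ii}^2\asymp1$. For $h>-x$ put
$$\Delta_j(h)=C_j^{\mathrm T}\operatorname{Diag}(h)C_j,\qquad \Psi(h)=\sum_j\nu_j\psi[\Delta_j(h)],\qquad \chi(h)=\sum_i\ell(h_i/x_i).$$
Then $\Delta_j(h)\succeq-\frac12I$, and the diagonal term gives $\sum_i\kappa(h_i/z_i)\lesssim\Psi(h)$.

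A model is stored through the Gram matrices $P_j=C_jC_j^{\mathrm T}$ and one further matrix $G$. This is the inverse on $\mathcal L$ of
$$H=\sigma\sum_j\nu_j\,P_j\circ P_j+\operatorname{Diag}(d),\qquad \sigma\asymp1,\quad d_ix_i^2\asymp1.\tag{4.5}$$
That is, $G=U(U^{\mathrm T}HU)^{-1}U^{\mathrm T}$, where the columns of $U$ form a basis of $\mathcal L$. Woodbury's identity applies to $G$ as it does to an ordinary inverse.

**Problem T($g$).** Given a model and a vector $p$, put
$$\pi(h)=\langle p,h\rangle-\chi(h),\qquad F=\Psi-\pi.$$
Either find $h\in\mathcal L$ with $F(h)\le-g$, or correctly declare that $\inf_{\mathcal L}F\ge-\tilde O(g)$.

Our algorithms for this problem evaluate logarithms only in their exit tests. There a lower estimate with error at most 1 suffices, at the price of changing constants. All arguments lie between $m^{-O(1)}$ and $m^{O(1)}$, so a test costs $\tilde O(m)$ operations.

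## 5. Moving the base point of a model

The following lemma allows most rows to remain unchanged.

**Lemma 5.1.** *Let $C,C'$ have rows $c_i,c_i'$ with $\nu z_i\|c_i-c_i'\|^2\lesssim1$. Suppose that $\operatorname{Diag}(z)^{1/2}C$ and $\operatorname{Diag}(z)^{1/2}C'$ have norm $\tilde O(1)$. Then, for $\xi\ge-z$,*
$$\nu\kappa[C'^{\mathrm T}\operatorname{Diag}(\xi)C']\lesssim\nu\kappa[C^{\mathrm T}\operatorname{Diag}(\xi)C]+\sum_i\kappa(\xi_i/z_i).$$

**Proof.** Scale the rows so that $z=\mathbf1$, and identify vectors with diagonal matrices. Put $E=C'-C$, $X=C^{\mathrm T}\xi C$ and $s=\nu^{-1}\sum\kappa(\xi_i)$. The two matrices differ by
$$E^{\mathrm T}\xi C+C^{\mathrm T}\xi E+E^{\mathrm T}\xi E.$$
Write $\xi=u+w$, where $w$ contains the entries exceeding 1. The contribution of $u$ has squared Frobenius norm $\lesssim\|uE\|_F^2\lesssim s$.

For $w$, put $B=w^{1/2}E$ and $Y=w^{1/2}C$. Then $\|B\|_F^2\lesssim s$, and $Y^{\mathrm T}Y\preceq X+bI$ with $b=\|C\|^2$. Split the singular value decomposition as $Y=Y_1+Y_2$, where $Y_2$ has the singular values whose squares exceed $2b+2$. Eigenvalue monotonicity gives $\|Y_2\|_F^2\le2\kappa[X]$. Hence
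$$\|B^{\mathrm T}Y_1\|_F^2\lesssim s,\qquad\|B^{\mathrm T}Y_2\|_1\lesssim s+\kappa[X],\qquad\|B^{\mathrm T}B\|_1\lesssim s.$$
Now apply (4.3). □

Fix a model and a point $h$ with $x+h\ge m^{-O(1)}x$ and $h\le2^{k_0}z$, where $k_0=O(\ln m)$. Write
$$D(\xi)=\Psi(h+\xi)-\Psi(h)-\langle\nabla\Psi(h),\xi\rangle.$$
For each $j$ and each $0\le k\le k_0$, call $(\nu,C)=(\beta^k\nu_j,2^{-k/2}C_j)$ a *piece*, and put $X=C^{\mathrm T}\operatorname{Diag}(h)C$.

Suppose that for each piece we have a symmetric matrix $V$ with $V(I+X)V\asymp I$, diagonal when $j=0$. Let $S^+$ be a set of rows such that
$$|h_i|\le z_i\quad\text{and}\quad\nu z_i\|(V-I)c_i\|^2\le1\qquad\text{for all pieces and all }i\notin S^+.\tag{5.1}$$
Obtain $C^\flat$ from $C$ by replacing $c_i$ with $Vc_i$ for $i\in S^+$ only.

**Lemma 5.2.** *For a suitable $b\asymp1$ and any $1\le a\lesssim1$, the terms $(a\nu,b^{-1/2}C^\flat)$ form a model with $x'=x+h$ and $z'=z+\max\{h,0\}$. Its function satisfies $\Psi'(\xi)\asymp D(\xi)$ for all $\xi>-x'$.*

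**Proof.** For every $k\ge0$ put
$$X_{jk}(\xi)=(2^kI+\Delta_j(h))^{-1/2}\,\Delta_j(\xi)\,(2^kI+\Delta_j(h))^{-1/2}.$$
Since $I+X_{jk}\succeq m^{-O(1)}I$, (4.1) gives
$$D(\xi)=\sum_{j,k}\beta^k\nu_j\ell[X_{jk}(\xi)]\asymp\sum_{j,k}\beta^k\nu_j\kappa[X_{jk}(\xi)].\tag{5.2}$$
Let $K(\xi)$ be the part of the last sum with $k\le k_0$. By (4.3), $\kappa[2^{-l}X_{jk}]\le4\kappa[X_{j,k+l}]$ for $l\ge0$. For $k=k_0$ the reverse inequality holds up to a constant. Each value of $k+l$ occurs at most $k_0+1$ times, so
$$D(\xi)\asymp\sum_{l\ge0}\beta^lK(2^{-l}\xi).\tag{5.3}$$

For each piece, $C^{\mathrm T}\operatorname{Diag}(z')C\preceq I+X$. Also $z_i'\le2z_i$ outside $S^+$. Thus $CV$ and $C^\flat$ satisfy the hypotheses of Lemma 5.1 with $z'$, in either order. In particular, a suitable $b$ exists.

For $j=k=0$, both matrices are diagonal with squared entries $\asymp1/z_i'$. This piece supplies the new diagonal term, and it absorbs the error term of Lemma 5.1. Consequently
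$$K(\xi)\asymp\sum_{\text{pieces}}\nu\kappa[(C^\flat)^{\mathrm T}\operatorname{Diag}(\xi)C^\flat].$$
Substitute this in (5.3) and use (4.1). □

Put $L=m^\delta$ and $\eta=L^{-2}$.

**Lemma 5.3.** *Let $g=m^\alpha$ with $\frac12\le\alpha\le1$. Suppose that*
$$\Psi(h)\lesssim g,\qquad x+h\ge m^{-2}x,\qquad \#\{i\mid |h_i|>x_i/2\}\lesssim g.$$
*In $m^{\omega(\alpha)+O(\delta)}$ operations one can compute a model with $x'=x+h$, including its stored matrices, and a vector $y$, such that for $\xi>-x'$,*
$$2D(\xi)\le\Psi'(\xi)\lesssim D(\xi),\qquad|\langle y-\nabla\Psi(h),\xi\rangle|\le\tfrac12\Psi'(\xi)+\tilde O(\eta^2g).\tag{5.4}$$

**Proof.** Let $S$ consist of the indices with $|h_i|>\eta z_i$ or $|h_i|>x_i/2$. Then $|S|\lesssim g/\eta^2$. Write $h_S$ for $h$ with its other entries set to zero. For a piece, $\bar X=C^{\mathrm T}\operatorname{Diag}(h_S)C$ satisfies $\|X-\bar X\|\le\eta$.

*Removing small eigenvalues.* Put
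$$Y=\phi(\bar X),\qquad \phi(t)=t\,\frac{(t/4\eta)^{2r}}{1+(t/4\eta)^{2r}},\qquad r=\lceil2\log_2m\rceil.$$
If $\nu>m^5$, put $Y=0$ instead. We claim that
$$Y\succeq-\tfrac12I,\qquad\|X-Y\|\le5\eta,\qquad\nu\|X-Y\|_F^2\lesssim1+\nu\kappa[X].\tag{5.5}$$
For $\nu>m^5$ this follows from $\nu\kappa[X]\lesssim g$. Otherwise, $\phi(t)$ lies between 0 and $t$ and is within $4\eta$ of $t$, which gives the first two assertions.

For the third, let $\Pi$ project onto the eigenvectors of $\bar X$ with eigenvalues in $[-2\eta,2\eta]$. By Weyl's inequality its corank is at most $\kappa[X]/\eta^2$. Since $\|\Pi X\Pi\|\le1$, we have $\|\Pi X\Pi\|_F^2\le\kappa[X]$. Also $\|\Pi Y\Pi\|_F^2\le m16^{-r}\le1/\nu$. The rest of $X-Y$ has rank at most twice the corank and norm at most $10\eta$. This proves (5.5).

*The new model.* Starting from $s=1$, iterate $s\leftarrow\frac12(s+(1+t)/s)$ for $O(\ln m)$ steps. The resulting rational function satisfies, on the spectrum of $Y$,
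$$\sqrt{1+t}\le s(t)\le\min\{1+t/2,\ 2\sqrt{1+t}\}.$$
Put $V=s(Y)^{-1}$. Then $V(I+X)V\asymp I$, and
$$\sum_i\nu z_i\|(V-I)c_i\|^2\le\nu\|V-I\|_F^2\lesssim\nu\kappa[Y]\lesssim1+\nu\kappa[X].$$
The sum over all pieces is $\tilde O(g)$. So we can satisfy (5.1) by adding $\tilde O(g)$ indices to $S$. Apply Lemma 5.2.

*The gradient.* A piece contributes $\nu\operatorname{diag}\big(C(I-(I+X)^{-1})C^{\mathrm T}\big)$ to $\nabla\Psi(h)$. To define $y$, omit the summands with $k>k_0$ and replace $(I+X)^{-1}$ by
$$2Z^{-1}-Z^{-1}(I+X)Z^{-1},\qquad Z=I+Y.$$
The error of a piece in the direction $\xi$ is $\nu\langle E^2,X_{jk}(\xi)\rangle$, where $E=(I+X)^{1/2}Z^{-1}(I+X)^{1/2}-I$. This matrix has the same eigenvalues as $Z^{-1/2}(X-Y)Z^{-1/2}$. By (5.5), $\|E\|\le10\eta$ and $\sum\nu\|E^2\|_F^2\lesssim\eta^2g$.

An omitted summand contributes $\beta^k\nu_j\langle2^{-k}\Delta_j(h),X_{jk}(\xi)\rangle$. For sufficiently large $k_0=O(\ln m)$, (4.3) gives
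$$\sum_j\sum_{k>k_0}(\beta/4)^k\nu_j\|\Delta_j(h)\|_F^2\le\eta^2.$$
By (4.4) and (5.2), the total error is $\lesssim D(\xi)+\eta^2g$. Choosing $a$ large enough in Lemma 5.2 yields (5.4).

*The cost.* The matrices $Y,V,Z^{-1}$ and their products have the form $cI+C_S^{\mathrm T}BC_S$. They are computed with $\tilde O(1)$ products and inversions of order $|S|$. For such a matrix $W$,
$$CWC^{\mathrm T}=cP+P_{\cdot S}BP_{S\cdot},\qquad P=CC^{\mathrm T}.$$
These products give $S^+$ and the new Gram matrices. They also give $y$, since
$$c_i^{\mathrm T}Z^{-1}XZ^{-1}c_i=\sum_lh_l(c_i^{\mathrm T}Z^{-1}c_l)^2.$$

Outside the rows and columns in $S^+$, the sum of Hadamard squares in (4.5) is multiplied by the scalar $ab^{-2}\sum_{k\le k_0}(\beta/4)^k$. Divide $\sigma$ by this scalar, and reset $d_i=(x_i')^{-2}$ on $S$. Then $H$ changes by a matrix of rank at most $2|S^+|$, and Woodbury's identity updates $G$. Every product used has one dimension $\tilde O(L^4g)$ and the other two $O(m)$. □

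## 6. The complexity of closing a small gap

**Lemma 6.1.** *For $1\le g\le\sqrt m$, Problem T($g$) can be solved in $\tilde O(m^2)$ operations.*

We use a local search with $\tilde O(g)$ moves, none of which multiplies an $m\times m$ matrix by a dense vector. Large eigenvalues of $\Delta_j(h)$ are absorbed by auxiliary matrices $N_j$. These are built from rank-one increments, as in the Frank–Wolfe method.

### 6.1. The auxiliary function

Scale $H$ so that $\sigma\le1$ and $a_i:=d_ix_i^2\le\frac12$. Define $\varphi(h)=\sum\varphi_i(h_i/x_i)$ by $\varphi_i(0)=0$ and
$$\varphi_i'(t)=\begin{cases}\min\{a_it,\ \ell'(t)\},&t\ge0,\\a_i\min\{t,\ \ell'(t)/2\},&-1<t<0.\end{cases}$$
Then $\varphi_i(t)=a_it^2/2$ on $[-\frac12,1]$, and $\varphi_i''(t)\asymp(1+t)^{-2}$. At breakpoints we use the value $a_i$ for $\varphi_i''$.

Put $\tilde\pi(h)=\langle p,h\rangle-\varphi(h)$ and $\theta_1=\frac12\min a_i$. Comparing derivatives gives
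$$\pi\le\tilde\pi,\qquad\pi(\theta_1h)\ge\theta_1\tilde\pi(h).\tag{6.1}$$

Let $\psi_0$ be the sum of the terms of $\psi$ with $k\le\lceil\log_2m\rceil$. Then $\psi_0\asymp\psi$ on $[0,m]$, and $\psi_0''\le4$ on $[0,\infty)$. For matrices $N_j\succeq0$ and a vector $e$, put
$$W=\sum_j\nu_j\Big(\frac\sigma2\|\Delta_j(h)-N_j\|_F^2+\psi_0[N_j]\Big),\qquad J=W-\tilde\pi(h)+\langle e,h\rangle.$$
The Hoffman–Wielandt inequality and (4.2) give a number $1\le b\lesssim1$ such that, whenever all $\|N_j\|\le m$,
$$\Psi(h)\le bW,\qquad K_0(h):=\sum_i\kappa(h_i/z_i)\le bW.$$
Choose $\theta$ with $16b\theta^\delta=1$, and put
$$B=\frac{3g}{\theta\theta_1},\qquad\vartheta=\frac g{4bB^2}.$$

### 6.2. The algorithm

Throughout, $S=\{i\mid h_i\notin[-x_i/2,x_i]\}$. The threshold $c\asymp1$ is fixed below.

**Step 0.** Set $h=0$, $e=0$ and all $N_j=0$.

**Step 1.** If $\tilde\pi(\theta h)\ge2g/\theta_1$, return $\theta_1\theta h$.

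**Step 2.** If the Newton decrement of $J$ with respect to $h\in\mathcal L$ is at least $c$, take a short step in the Newton direction and go to Step 1.

**Step 3.** Look for an index $j$ and a unit vector $u$ with
$$u^{\mathrm T}\big(\sigma(\Delta_j(h_S)-N_j)-\psi_0'(N_j)\big)u>6.$$
If they exist, add $uu^{\mathrm T}$ to $N_j$. With $w_i=(C_ju)_i^2$, add $\sigma\nu_jw_i$ to $e_i$ for each $i$ such that $z_iw_i\le\vartheta$. Go to Step 1.

**Step 4.** Let $\Lambda$ be the derivative of $J(h,tN,te)$ at $t=1$. If $\Lambda\ge B$, multiply $e$ and all $N_j$ by $1-1/(5B)$ and go to Step 1. Otherwise declare that $\inf F\ge-\tilde O(g)$.

### 6.3. Proof of Lemma 6.1

*Invariants.* Give an execution of Step 3 the weight $\nu_j$. Assume inductively that $J\le0$ and that the total weight is at most $2B$. Since $\sum z_iw_i\le\frac12$, we have $0\le z_ie_i\le2\vartheta B$ and $\sum z_ie_i\le B$. By (4.4), for every $h'$,
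$$|\langle e,h'\rangle|\le K_0(h')/(2b)+g.\tag{6.2}$$
Therefore $W\le2(\tilde\pi(h)+g)$. By (4.2) and the concavity of $\tilde\pi$,
$$\Psi(\theta h)\le\tfrac14(\tilde\pi(\theta h)+g).$$
Together with (6.1), this shows that a point returned in Step 1 has $F\le-g$.

If Step 1 does not return, then $-g\le\tilde\pi(h)\le B-g$. Hence
$$W\le2B,\qquad J\ge-B,\qquad|S|\lesssim g.\tag{6.3}$$
For the last assertion, note that
$$\theta\varphi(h)-\varphi(\theta h)=\tilde\pi(\theta h)-\theta\tilde\pi(h)\le B.$$
Every coordinate contributes a nonnegative amount to the left side, and each coordinate in $S$ contributes at least $\theta(1-\theta)a_i/8$.

*Progress.* The Hessian in $h$ changes by a factor $\tilde O(1)$ as long as $x+h$ changes by a relative amount at most $\frac12$. So in Step 2 a step of suitable local length $\asymp1$ lowers $J$ by $\gtrsim1$.

In Step 3 we have $\|\Delta_j(h)-\Delta_j(h_S)\|\le\frac12$. Thus $W$ changes by at most $\nu_j(-\frac{11}2+\frac12+2)$. The term $\langle e,h\rangle$ increases by at most $\nu_j(\frac12+\vartheta K_0(h))\le\nu_j$. So $J$ falls by at least $\nu_j$.

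By (6.3), the total weight before this step was therefore at most $B$. The test in Step 3 also implies $W\ge2\nu_j$, so $\nu_j\le B$. This preserves the inductive bound $2B$.

In Step 4 the second derivative in $t$ is at most $5\sum\nu_j\|N_j\|_F^2\le5B^2$. So $J$ falls by at least $\frac1{10}$. Altogether there are $\tilde O(g)$ moves.

*The declaration.* Suppose that no move applies. Put
$$\Xi_j=\psi_0'(N_j)-\sigma(\Delta_j(h)-N_j).$$
Then $\Xi_j\succeq-7I$, and $\sum\nu_j\langle\Xi_j,N_j\rangle=\Lambda-\langle e,h\rangle\le3B$.

Take any $h'\in\mathcal L$ with $h'>-x$, and let $N_j'$ be the positive part of $\Delta_j(h')-I$. Let $D_\varphi$ be the Bregman divergence of $\varphi$ from $h$ to $h'$, and let $\|\cdot\|_h$ be the Hessian norm of Step 2. For fixed $e$, convexity gives
$$J(h',N')\ge-4B+D_\varphi-c\|h'-h\|_h-7\sum_j\nu_j\operatorname{tr}N_j'.$$
We have $D_\varphi\gtrsim\sum\kappa\big((h_i'-h_i)/(x_i+h_i)\big)$. So (4.3) gives
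$$\|h'-h\|_h\lesssim1+D_\varphi+\Psi(h)+\Psi(h').$$
Choose $c$ to cancel the hidden factor. On the other hand, (6.2) and the choice of $N'$ give
$$J(h',N')+7\sum_j\nu_j\operatorname{tr}N_j'\le-\tilde\pi(h')+g+\tilde O(\Psi(h')).$$
Hence $\pi(h')\le\tilde O(\Psi(h')+g)$ for every $h'$. Apply this to $\theta_2h'$, with $\theta_2\asymp1$ small. Concavity and (4.2) yield
$$\theta_2\pi(h')\le\theta_2\Psi(h')+\tilde O(g),$$
so the declaration is correct.

*The cost of a move.* Put $r=\sigma\sum\nu_j\operatorname{diag}(C_jN_jC_j^{\mathrm T})-e$. Then
$$\rho:=\nabla_hJ=-p-r+Hh+v,\qquad v=\nabla\varphi(h)-\operatorname{Diag}(d)h,$$
and $v$ is supported on $S$. Compute $Gp$ once. Step 3 changes at most $1/\vartheta\lesssim g$ entries of $r$, and Step 4 rescales $r$. So we can maintain $Gr$ and compute
$$G\rho=h-Gp-Gr+Gv$$
in $\tilde O(mg)$ operations.

The Hessian $H_h$ differs from $H$ only in diagonal entries in $S$. Woodbury's identity therefore gives the Newton direction $\xi$ in $\tilde O(mg+g^3)$ operations. The identity $H\xi\equiv-\rho-(H_h-H)\xi$ modulo $\mathcal L^\perp$ lets us maintain $Hh$ modulo $\mathcal L^\perp$. This gives the squared decrement $-\langle\rho,\xi\rangle$.

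Steps 3 and 4 involve only the span of the rows in $S$ and the earlier vectors $u$. We store each $C_ju$ and the inner products of these vectors. Since $\psi_0'$ is rational, Gaussian elimination on matrices of order $\tilde O(g)$ decides the test and finds $u$ in $\tilde O(g^3)$ operations. Computing $C_ju$ and $\langle\Delta_j(h),N_j\rangle$ costs $\tilde O(mg)$.

The total is $\tilde O(m^2+mg^2+g^4)=\tilde O(m^2)$. □

## 7. Reduction of a large gap to small gaps

**Lemma 7.1.** *For $\sqrt m<g\le m$, Problem T($g$) reduces to $\tilde O(L)$ instances of T($g/L^2$), each prepared by one application of Lemma 5.3.*

**Proof.** Put $g'=g/L^2$, choose $\theta$ with $4\theta^\delta=1$, and let
$$F_\tau(h)=\Psi(h)+\chi(h)-\tau\langle p,h\rangle,\qquad\tau_t=1-(1-1/L)^t.$$
Start at $h=0$. For $t=1,\dots,T$, where $T=O(L\ln m)$, perform the following stage with $\tau=\tau_t$.

**Step 1.** Apply Lemma 5.3 at $h$. Solve T($g'$) for the new model and $p'=\tau p-\nabla\chi(h)-y$. If the answer is a declaration, end the stage.

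**Step 2.** If the answer is $\xi$, replace $h$ by $(1-m^{-2})(h+\xi)$. If now $\pi(\theta h)\ge2g$, return $\theta h$. Otherwise go to Step 1.

After stage $T$, make the declaration.

*Invariants.* We maintain $F_\tau(h)\le0$. This implies $\langle p,h\rangle\ge0$, so it is preserved when $\tau$ increases. It can be written as
$$\Psi(h)+(1-\tau)\langle p,h\rangle\le\pi(h).\tag{7.1}$$
By (4.2), $\Psi(\theta h)\le\frac12\pi(\theta h)$. So a returned point has $F\le-g$.

At the other iterates, $\pi(h)\le B:=2g/\theta$ and $F_\tau(h)\ge-B$. Moreover $\theta\chi(h)-\chi(\theta h)\le2g$, so only $O(g)$ coordinates have $|h_i|>x_i/2$. Thus Lemma 5.3 applies.

Let $F'$ be the objective of the new model. Its barrier is exactly the Bregman divergence of $\chi$ at $h$. By (5.4) and (4.2), for a suitable $\theta'\asymp1$,
$$\begin{aligned}F_\tau(h+\xi)-F_\tau(h)&\le F'(\xi)+\tilde O(\eta^2g),\\F'(\theta'\xi)&\le\theta'\big(F_\tau(h+\xi)-F_\tau(h)\big)+\tilde O(\eta^2g).\end{aligned}\tag{7.2}$$
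Here $\eta^2g=g'/L^2$. So Step 2 lowers $F_\tau$ by at least $g'/2$, even after the shrinking. The final point $h_t$ of stage $t$ minimizes $F_{\tau_t}$ to within $\tilde O(g')$. The same is true of $h_0=0$.

*The number of calls.* By (7.1), $v_t=(1-\tau_t)\langle p,h_t\rangle$ lies in $[0,B]$. The decrease during stage $t+1$ is
$$F_{\tau_t}(h_t)-F_{\tau_t}(h_{t+1})+(\tau_{t+1}-\tau_t)\langle p,h_{t+1}-h_t\rangle\le\tilde O(g')+\frac{v_{t+1}}{L-1}-\frac{v_t}L.$$
For an interrupted stage, use its last iterate before the exit. The sum over all stages is
$$\tilde O(Tg'+B/L+TB/L^2)=\tilde O(Lg').$$
Hence there are $\tilde O(L)$ calls.

*The declaration.* At the end, $\inf F_{\tau_T}\ge-B'$ with $g\le B'\lesssim g$. Suppose that some point has $F\le-A$, where $A=4(B'+2)/\theta$. Scaling it toward zero gives a point $h$ with $\Psi(h)\le\pi(h)=A$.

Then $|h|\le m^{O(1)}z\le m^{O(1)}x$, and so $\chi(\theta h)\le m^{O(1)}$. For a suitable $T=O(L\ln m)$,
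$$F_{\tau_T}(\theta h)=\Psi(\theta h)-\tau_T\pi(\theta h)+(1-\tau_T)\chi(\theta h)\le-\theta A/4+1<-B'.$$
This is a contradiction. □

**Lemma 7.2.** *For $1\le g\le m$, Problem T($g$) can be solved in $m^{\mu+O(\delta)}$ operations.*

**Proof.** Apply Lemma 7.1 until the parameter is at most $\sqrt m$, and then apply Lemma 6.1. There are $\tilde O(m^{(1-\alpha)/2})$ calls with parameter $m^\alpha$. A level with $\alpha>\frac12$ therefore costs
$$m^{(1-\alpha)/2+\omega(\alpha)+O(\delta)}.$$
Since $\omega(\alpha)$ is convex, this is at most $m^{\mu+O(\delta)}$. The last level costs $m^{9/4+O(\delta)}$, and $\mu\ge9/4$. □

## 8. Bounding the complexity of centering

**Proof of Theorem 3.** The function $\Gamma$ is coercive, so $f$ has a minimizer $x^*$ on the translate. Put $M^*=M(x^*)$, $\operatorname{gap}(x)=f(x)-f(x^*)$, and
$$\begin{aligned}s(x)&=\langle\nabla f(x),x-x^*\rangle\\&=\nu\operatorname{tr}\big(M^*M(x)^{-1}+M(x)(M^*)^{-1}-2I\big)+\sum_i\Big(\frac{x_i^*}{x_i}+\frac{x_i}{x_i^*}-2\Big).\end{aligned}$$
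The function $s$ is convex and dominates the gap.

At a warm triple, $\Gamma(x^*)\le\Gamma(x)=O(m)$. This gives $\operatorname{gap}(x)=O(m)$ and $x^*\le O(m)x$. Since $\lambda+\lambda^{-1}-2\le4(1+\lambda)\ell(\lambda^{-1}-1)$, we have $s(x)=O(m^2)$.

Let $\mathcal V=s+3\operatorname{gap}$. We describe a round which does not increase $f$ and replaces $\mathcal V$ by at most $\frac45\mathcal V+\frac1{10}$.

*A round.* Scale so that the current point is $\mathbf1$ and $M(\mathbf1)=I$. Consider the model with $x=z=\frac12\mathbf1$ and terms $(1,I)$ and $(\nu,C)$. Up to an affine function, $f(\mathbf1+h)$ is the part of $\Psi(h)$ with $k=0$.

On the level set $\{f(\mathbf1+h)\le f(\mathbf1)\}$ the gap is $O(m)$. Since $x^*\le O(m^2)\mathbf 1$, points of this set satisfy
$$\|h\|_\infty\le m^4,\qquad \nu\|M(\mathbf1+h)-I\|_F^2\le m^{O(1)}.\tag{8.1}$$
Let $\Psi_0$ be the part of $\Psi$ with $k\le\lceil4\log_2m\rceil$. Put $\Omega=\Psi_0+\chi$, with Bregman divergence $D_\Omega$. We use the Bregman proximal iteration [6]. Starting from $h_0=0$, approximately minimize
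$$f_t(h)=f(\mathbf1+h)+D_\Omega(h,h_{t-1})\quad\text{on }\mathcal L,\qquad t=1,\dots,T=\lceil m^{3\delta}\rceil.$$
We require $f_t(h_t)\le f_t(h_{t-1})$ and Newton decrement at most $\zeta=m^{-10}$. The round returns the average of the points $\mathbf1+h_t$.

Put $y=\frac14(x^*-\mathbf1)$ and $D_t=D_\Omega(y,h_t)$. By (4.2), $D_0\lesssim m^{2\delta}s(\mathbf1)$. Both $f_t$ and $\Omega$ are self-concordant, and $\nabla^2f_t\preceq2\nabla^2\Omega$. So the local norm of $y-h_t$ is $O(1+D_t)$ [17]. The three-point identity gives
$$\langle\nabla f(\mathbf1+h_t),h_t-y\rangle\le D_{t-1}-D_t+O(\zeta)(1+D_t).$$
Now $4(h_t-y)=(\mathbf1+h_t-x^*)+3h_t$. By convexity,
$$\mathcal V(\mathbf1+h_t)-3\operatorname{gap}(\mathbf1)\le4(D_{t-1}-D_t)+O(\zeta)(1+D_t).$$
By induction, $D_t\le m^3$ for all $t$. Averaging, and using $3\operatorname{gap}\le\frac34\mathcal V$, gives the stated contraction.

*Minimizing $f_t$.* The gap of $f_t$ at $h_{t-1}$ is $O(m)$, and every point of a descent from there satisfies (8.1). Since $y\ge-\frac14\mathbf1$, the bound on $D_{t-1}$ gives $\mathbf1+2h_{t-1}\ge m^{-O(1)}\mathbf1$. Hence $f_t(0)-\inf f_t\le m^{O(1)}$, uniformly in $t$. After each step we may therefore multiply $h$ by $1-m^{-O(1)}$ at a cost of at most $\frac12$ in $f_t$. This keeps $h$ at distance $m^{-O(1)}$ from the boundary.

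At the current point apply Lemma 5.2 with $S^+$ containing all rows. Compute $V$, the stored matrices and the exact gradient of $f_t$ by dense linear algebra, in $m^{\omega(1)+O(\delta)}$ operations.

The Bregman divergence of $f_t-\chi$ is at most $2D$. Between points satisfying (8.1) it is also $\gtrsim D$, because the omitted terms in (5.2) then decrease geometrically. Thus the first inequality of (7.2) holds for $f_t$ with no error term. So does the second, for the direction to the minimizer of $f_t$.

For $g=m,m/2,m/4,\dots$, ending with a value in $[1,2)$, repeat Problem T($g$) until a declaration occurs. Each success lowers $f_t$ by at least $g/2$, and a declaration shows that the gap is $\tilde O(g)$. After $\tilde O(1)$ calls the gap is $\tilde O(1)$. Then $\tilde O(1)$ damped Newton steps bring the decrement below $\zeta$ [17]. By Lemma 7.2, a round costs $m^{\mu+O(\delta)}$.

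*The central triple.* After $O(\ln m)$ rounds, $\mathcal V\le1$. A bounded number of Newton steps for $f$ makes its decrement at most $\frac12$. If $\xi$ is the Newton direction at the resulting point $x$, put
$$A=M(x)^{-1}M(x-\xi)M(x)^{-1},\qquad u_i=(x_i-\xi_i)/x_i^2.$$
The Newton equation says that $q-\nu\operatorname{diag}(CAC^{\mathrm T})-u\in\mathcal L^\perp$. The bound on the decrement says that $(x,A,u)$ is central. □

The reductions and parameter bounds of [13, Sections 1 and 2] now give the following.

**Corollary.** *Under the corresponding assumptions on inner and outer balls, the bound of Theorem 1 holds for Problem I$_0$ and for the minimal covering ellipsoid of $m$ points, centered or not. The ellipsoid required at a step of the method of inscribed ellipsoids can be computed deterministically in $O(n^{9/4+\delta})$ operations.*

## 9. Concluding remarks and questions

(1) The maximal ellipsoid of the parallelepiped $\{\|Cx\|_\infty\le1\}$ has matrix $(C^{\mathrm T}C)^{-1}$. An exponent below $9/4$ in Theorem 1 would therefore give the same improvement for approximate matrix inversion. When $m$ is much larger than $n$, the bound need not be the best one.

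(2) Theorem 1 counts exact real operations, and its constant grows rapidly as $\delta\to0$. We have not analyzed rounding errors. Does the same exponent hold for bit complexity?

(3) Theorem 2 does not cover exact or exponentially accurate centered solutions. It is also consistent with the convergence of the polarity process proposed in [13], studied by Sun [19], since that process makes many calls. What is the least number of centered problems that suffices?
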